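\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{assumption}{Assumption}
\newtheorem*{definition}{Definition}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}

\title[Lasry--Lions uniqueness for non-separable Hamiltonians]{A characterisation of Lasry--Lions uniqueness for mean field games on the torus with uniformly convex nonlocal Hamiltonian}
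\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider second-order mean field games on the torus whose Hamiltonian is smooth and nonlocal in the population distribution, and uniformly convex with quadratic growth in the momentum. We determine all Hamiltonians in this class for which the Lasry--Lions theorem holds, in the sense that monotone costs, possibly time-dependent, give at most one equilibrium for every horizon and every smooth positive initial density. They are obtained from separable Hamiltonians by shifting the momentum by the force of a symmetric pair potential, subject to two explicit monotonicity conditions. For a distribution-dependent drift with quadratic control cost, this gives the exact amount of monotonicity that compensates such a pair force, and shows that no smooth coupling restores the theorem for any other interaction.
\end{abstract}

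\maketitle

\section{Introduction}

Mean field games (MFGs), which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe Nash equilibria in a continuum of small players. An equilibrium solves a backward Hamilton--Jacobi--Bellman (HJB) equation coupled with a forward Kolmogorov equation. Accounts of the theory can be found in \cite{CDLL,CP,CD}.

Equilibria exist in great generality, but on long horizons there may be several of them \cite{BF}. The basic positive result is the theorem of Lasry and Lions. If the Hamiltonian is separable, that is, $H(x,\mu,p)=H_0(x,p)-F(x,\mu)$, and the couplings are monotone, then there is at most one equilibrium. No bound on the horizon or on the size of the costs is needed.

Separability is typically lost when the dynamics of a player depend on the population. If $H$ depends locally on the density, a sufficient condition for uniqueness is due to Lions; see \cite[Theorem 1.13]{CP}. For nonlocal Hamiltonians the theory has turned to other notions, such as displacement monotonicity \cite{GMMZ,MM}, anti-monotonicity \cite{MZ} and the conditions of \cite{GM}. Mou and Zhang \cite[Remark 3.7]{MZ} describe the propagation of Lasry--Lions monotonicity for non-separable Hamiltonians as an outstanding challenge; see also the discussion in \cite{BM}.

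Our starting point is the recent work of Cecchin, Di Persio and Fraccarolo \cite{CDF}. They prove uniqueness on any horizon for a finite-state game whose jump rates contain an interaction term $b(x,\mu)$ satisfying a weighted Lipschitz bound. The strong monotonicity constant of the running cost has to exceed the sum of two terms. One is quadratic in the size of the interaction, and the other is proportional to the gradient of the value function. Because of the second term, the condition can be destroyed by adding a cost that does not involve the population at all. This raises a question. For which interactions does a fixed amount of monotonicity suffice, whatever monotone costs are added, and what is that amount?

In this paper we answer the question for diffusions on the torus with constant viscosity $\nu>0$. We treat all smooth nonlocal Hamiltonians that are uniformly convex and of quadratic growth in $p$. Theorem~\ref{thm:main} shows that uniqueness holds for all horizons, all smooth positive initial densities and all monotone, possibly time-dependent, costs if and only if
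\[
H(x,\mu,p)=H_0\big(x,p+DW\mu(x)\big)-\nu\Delta W\mu(x)-F(x,\mu),
\qquad W\mu(x)=\int W(x,y)\,\mu(dy),
\]
where $W$ is symmetric, $F$ is monotone, and
\[
\iint W(x,y)\,n(x)\,n(y)\,dx\,dy\ \ge\ -\frac{4\nu}{\Lambda}\norm{n}_{L^1}^2
\qquad\text{whenever }\int n=0.
\]
Here $\Lambda$ is the supremum of the eigenvalues of $D^2_{pp}H$. Thus the Lasry--Lions theorem does extend beyond the separable case, but only to pair forces that derive from a symmetric potential. It fails for rotational, non-reciprocal or three-body forces, however weak they are and whatever smooth coupling is added. The theorem also gives the exact condition on a fixed terminal coupling.

Several ingredients have antecedents. Shifts of the momentum that do not depend on $\mu$ were used by Bansil and M\'esz\'aros \cite{BM} to uncover hidden displacement monotonicity. Removing a gradient pair interaction by It\^o's formula is classical for particle systems \cite{BZ}. Cirant and Porretta \cite{CiP} showed that diffusion compensates some lack of monotonicity, with a threshold depending on bounds for the solutions. On the side of necessity, the examples in \cite{BF} show that monotonicity is essentially sharp for certain separable games, and Graber \cite{Gr} proves that displacement monotonicity is necessary in a class of potential games. Our use of periodic motions is in the spirit of dissipativity theory \cite{Wi}, and of the round-trip arguments that force price impact to be linear and symmetric \cite{HS,SL}. Most of the work lies in deriving the structure of $H$ from uniqueness alone.

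\subsection*{Outline of the paper}
Sections~\ref{sec:model} and~\ref{sec:assumptions} describe the model and the hypotheses. In Section~\ref{sec:uniqueness} we state the theorem and prove sufficiency. Sections~\ref{sec:riccati} and~\ref{sec:motions} prepare the proof of necessity, which is given in Section~\ref{sec:necessity}. Section~\ref{sec:drift} treats distribution-dependent drifts and examples, and Section~\ref{sec:conclusion} lists some remaining questions.

\section{Main Result}

\subsection{Model Setup}\label{sec:model}

Fix $d\ge1$ and $\nu>0$, and let $\T^d=\R^d/\mathbb Z^d$. We write $\calP$ for the set of probability measures on $\T^d$ with the weak topology, and $\calP_+$ for those with a smooth positive density. Measures are identified with their densities, and $\pair{\psi}{n}=\int\psi\,dn$.

A function $U(q,\mu)$ of a finite-dimensional variable $q$ and of $\mu\in\calP$ is called \emph{smooth} if its linear functional derivatives $\frac{\delta^kU}{\delta\mu^k}(q,\mu,y_1,\dots,y_k)$, $k\ge0$, exist and have jointly continuous derivatives of all orders in $(q,y_1,\dots,y_k)$. We normalise $\int\frac{\delta U}{\delta\mu}\,dy=0$. For a signed measure $n$ of mass zero we set
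\[
U'(q,\mu)[n]=\int\frac{\delta U}{\delta\mu}(q,\mu,y)\,n(dy).
\]
A function $U(x,\mu)$ is \emph{monotone} if $\pair{U(\cdot,\mu)-U(\cdot,\tilde\mu)}{\mu-\tilde\mu}\ge0$ for all $\mu,\tilde\mu$. For smooth $U$ this is equivalent to $\pair{U'(\cdot,\mu)[n]}{n}\ge0$ for all $\mu$ and $n$.

Given a flow $(\mu_t)$, the representative player chooses the drift in $dX_t=v_t\,dt+\sqrt{2\nu}\,dB_t$ so as to minimise
\[
\E\left[\int_0^T\big[L(X_t,\mu_t,v_t)+f(t,X_t,\mu_t)\big]dt+G(X_T,\mu_T)+g(X_T,\mu_T)\right].
\]
We regard $L$ and $G$ as the model, and let $f$ and $g$ vary. With $H(x,\mu,p)=\sup_v\{-p\cdot v-L(x,\mu,v)\}$, the MFG system is
\begin{equation}\label{eq:MFG}
\begin{cases}
-\partial_tu-\nu\Delta u+H(x,\mu_t,Du)=f(t,x,\mu_t),\\
\partial_t\mu-\nu\Delta\mu-\dv\big(\mu\,D_pH(x,\mu_t,Du)\big)=0,\\
u(T,x)=G(x,\mu_T)+g(x,\mu_T),\qquad \mu(0)=\mu_0\in\calP_+.
\end{cases}
\end{equation}
Solutions are classical. For smooth data they are smooth, and $\mu>0$.

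\begin{definition}
The pair $(H,G)$ has the \emph{Lasry--Lions property} if \eqref{eq:MFG} has at most one solution for every $T>0$, every $\mu_0\in\calP_+$, and all smooth $f,g$ such that $g$ and each $f(t,\cdot,\cdot)$ are monotone.
\end{definition}

\subsection{Assumptions}\label{sec:assumptions}

The following hypotheses are in force throughout. They concern only regularity, convexity and growth.

\begin{assumption}
There is a constant $C_0\ge1$ such that:
\begin{enumerate}
\item[(A1)] $H$ and $G$ are smooth.
\item[(A2)] $C_0^{-1}I\le D^2_{pp}H\le C_0I$ and $|D^2_{xp}H|\le C_0(1+|p|)$.
\item[(A3)] $\norm{\frac{\delta H}{\delta\mu}(x,\mu,p,\cdot)}_{C^3}\le C_0(1+|p|^2)$ and $|D_p\frac{\delta H}{\delta\mu}|\le C_0(1+|p|)$.
\end{enumerate}
\end{assumption}

Let $\Lambda\le C_0$ be the supremum over $(x,\mu,p)$ of the largest eigenvalue of $D^2_{pp}H$.

\begin{remark}
The assumptions on $H$ hold for $H=\frac12a(x,\mu)p\cdot p-b(x,\mu)\cdot p-f_0(x,\mu)$, with any smooth coefficients such that the matrix $a$ is positive definite.
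\end{remark}

By convex duality, $L$ is smooth and
\begin{equation}\label{eq:gap}
\frac1{2C_0}|v+D_pH(x,\mu,p)|^2\le L(x,\mu,v)+H(x,\mu,p)+p\cdot v\le\frac{C_0}2|v+D_pH(x,\mu,p)|^2 .
\end{equation}
If $v=-D_pH(x,\mu,p)$, then $L'(x,\mu,v)=-H'(x,\mu,p)$, and $1+|v|$ is comparable to $1+|p|$. Hence $L$ also satisfies (A3), with another constant.

A \emph{path} is a smooth pair $(u,\mu)$, with $\mu_t\in\calP_+$, that solves the second equation in \eqref{eq:MFG}. Its \emph{drift} is $v=-D_pH(x,\mu_t,Du)$. We use three classical facts.
\begin{enumerate}
\item[(F1)] A smooth $u$ and $\mu_0\in\calP_+$ determine a unique path. If $u$ depends smoothly on a parameter, so does $\mu$.
\item[(F2)] Every smooth curve in $\calP_+$ is the second component of a path. Indeed, $u_t$ is the mean-zero minimiser of $\int[\mu H(x,\mu_t,Du)+u(\partial_t\mu-\nu\Delta\mu)]\,dx$. It is smooth in $x$ by (A2) and \cite[Chapter 4]{LU}, and in $t$ by the implicit function theorem.
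\item[(F3)] If $v$ is smooth, a smooth solution of $\partial_tr+\nu\Delta r+v\cdot Dr=0$ on $[0,T]\times\T^d$ that vanishes identically at one time vanishes at all times. This is forward and backward uniqueness \cite{LM}.
\end{enumerate}

\subsection{Uniqueness Result}\label{sec:uniqueness}

For $W\in C^\infty(\T^d\times\T^d)$ we write $W\mu(x)=\int W(x,y)\mu(dy)$.

\begin{theorem}\label{thm:main}
Under \textup{(A1)--(A3)}, the pair $(H,G)$ has the Lasry--Lions property if and only if there are smooth functions $H_0(x,p)$, $F(x,\mu)$ and $W(x,y)=W(y,x)$ such that
\begin{enumerate}
\item[(C1)] $H(x,\mu,p)=H_0\big(x,p+DW\mu(x)\big)-\nu\Delta W\mu(x)-F(x,\mu)$;
\item[(C2)] $F$ is monotone;
\item[(C3)] $G(x,\mu)+\frac12W\mu(x)+\frac{2\nu}{\Lambda}\log\mu(x)$ is monotone on $\calP_+$.
\end{enumerate}
If there are no such functions, then \eqref{eq:MFG} has two distinct solutions for some $T$, some $\mu_0\in\calP_+$ and some smooth costs of the form
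\[
f(t,x,\mu)=f_1(t,x)+f_2(t,x)\pair{f_2(t,\cdot)}{\mu},\qquad g(x,\mu)=g_1(x)+g_2(x)\pair{g_2}{\mu}.
\]
\end{theorem}

Differentiating along segments shows that (C3) is equivalent to
\begin{equation}\label{eq:C3}
\pair{G'(\cdot,\mu)[n]}{n}+\frac12\pair{Wn}{n}+\frac{2\nu}{\Lambda}\int\frac{n^2}{\mu}\ge0
\end{equation}
for all $\mu\in\calP_+$ and all smooth $n$ of mean zero. Since $\inf_\mu\int n^2/\mu=\norm{n}_{L^1}^2$, for $G=0$ this becomes
\begin{equation}\label{eq:threshold}
\pair{Wn}{n}\ge-\frac{4\nu}{\Lambda}\norm{n}_{L^1}^2 ,
\end{equation}
which is the condition stated in the introduction.

\begin{proof}[Proof of sufficiency]
Let $(u,\mu)$ and $(\tilde u,\tilde\mu)$ solve \eqref{eq:MFG}, with drifts $v$ and $\tilde v$. Put $m=\mu-\tilde\mu$, $\ell=\log(\mu/\tilde\mu)$ and
\[
\varphi(t)=\Big\langle u-\tilde u+\frac12Wm+\frac{2\nu}\Lambda\ell,\ m\Big\rangle .
\]

\emph{Step 1: $\varphi$ is nonincreasing.}
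By (C1), the function $U=u+W\mu$ satisfies
\[
-\partial_tU-\nu\Delta U+H_0(x,DU)=(f+F)(\mu)-W\partial_t\mu,\qquad v=-D_pH_0(x,DU),
\]
and likewise for $\tilde U=\tilde u+W\tilde\mu$. Let $\beta(q,p)=H_0(x,q)-H_0(x,p)-D_pH_0(x,p)\cdot(q-p)$. Integration by parts gives
\begin{align*}
\frac d{dt}\pair{U-\tilde U}{m}
&=\pair{W\partial_tm}{m}-\pair{(f+F)(\mu)-(f+F)(\tilde\mu)}{m}\\
&\quad-\int\big[\mu\,\beta(D\tilde U,DU)+\tilde\mu\,\beta(DU,D\tilde U)\big].
\end{align*}
As $W$ is symmetric, the first term on the right is $\frac12\frac d{dt}\pair{Wm}{m}$. As $H_0$ is convex with $\Lambda$-Lipschitz gradient, $\beta(q,p)\ge\frac1{2\Lambda}|D_pH_0(x,q)-D_pH_0(x,p)|^2$. The two Kolmogorov equations also give
\[
\frac d{dt}\pair{\ell}{m}=\int(\mu+\tilde\mu)\big[(v-\tilde v)\cdot D\ell-\nu|D\ell|^2\big].
\]
Combining these facts with the monotonicity of $f+F$, we find
\begin{equation}\label{eq:dissipation}
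\varphi'(t)\le-\frac1{2\Lambda}\int(\mu+\tilde\mu)\,|v-\tilde v-2\nu D\ell|^2 .
\end{equation}

\emph{Step 2: the solutions coincide.}
We have $\varphi(0)=0$, while $\varphi(T)\ge0$ by (C3) and the monotonicity of $g$. Hence $v-\tilde v=2\nu D\ell$. Inserting this in the equation for $\mu$, we see that $r=\mu/\tilde\mu-1$ solves $\partial_tr+\nu\Delta r+\tilde v\cdot Dr=0$. Since $r(0)=0$, (F3) gives $\mu=\tilde\mu$. The comparison principle then gives $u=\tilde u$.
\end{proof}

\subsection{Riccati Estimates}\label{sec:riccati}

From here to the end of Section~\ref{sec:necessity}, we assume that \eqref{eq:MFG} has at most one solution for all $T$, all $\mu_0\in\calP_+$ and all costs of the special form in Theorem~\ref{thm:main}. These costs are monotone, so it suffices to deduce (C1)--(C3). We first turn uniqueness into differential inequalities that hold along every path.

Fix a path $(u,\mu)$ with drift $v$. Derivatives of $H$ are evaluated at $(x,\mu_t,Du)$, and those of $G$ at $(x,\mu_t)$. Set $\Gamma=D^2_{pp}H$ and
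\[
\calK m=\partial_tm-\nu\Delta m+\dv(mv),\qquad \calK^*w=-\partial_tw-\nu\Delta w-v\cdot Dw .
\]
For a variation $(w,m)$ of $(u,\mu)$, the linearised Kolmogorov equation and the variation $\phi$ of the left side of the HJB equation are
\begin{equation}\label{eq:lin}
\calK m=\dv\big(\mu\,\Gamma Dw+\mu\,D_pH'[m]\big),\qquad \phi=\calK^*w+H'[m].
\end{equation}
For a smooth $\sigma$ of mean zero, let $\calR_t\sigma$ be the mean-zero solution of $\dv(\mu_t\Gamma D\calR_t\sigma)=\sigma$. The formula $(\sigma,\tilde\sigma)=-\pair{\calR_t\sigma}{\tilde\sigma}$ defines a time-dependent inner product, whose norm we denote by $\norm{\cdot}$. By Cauchy--Schwarz, for smooth $\psi$ and for $\sigma=\dv(\mu_t\xi)$ with $\xi\in L^2$,
\begin{equation}\label{eq:norm}
\norm{\sigma}^2\le\int\mu_t\,\Gamma^{-1}\xi\cdot\xi,\qquad
\pair{\psi}{\sigma}^2\le\norm{\sigma}^2\int\mu_t\,\Gamma D\psi\cdot D\psi .
\end{equation}
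A \emph{direction} is a smooth function $n(t,x)$ such that each $n_t$ has mean zero and is not identically zero. We associate with it
\[
E=\calK n,\qquad J=\dv\big(\mu\,D_pH'[n]\big),\qquad h=\pair{H'[n]}{n}.
\]

\begin{lemma}[Riccati inequalities]\label{lem:riccati}
For every path on $[0,T]$, $T\ge1$, and every direction $n$, there is $z\in C^1((0,T])$ such that
\begin{align}
z&\le\pair{G'[n]}{n},\label{eq:R0}\\
z(1)&\ge-\int_0^1\Big[|h|+\big(\norm E+\norm J+\norm n\big)^2\Big]dt,\label{eq:R1}\\
\dot z&\ge h-\big(\norm E+\tfrac12\norm J\big)^2,\label{eq:R2}\\
\dot z&\ge h-\norm E^2-2\norm E\norm J-|z|\,\norm J/\norm n .\label{eq:R3}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: from a linearised solution to two equilibria.}
We claim that no smooth solution of \eqref{eq:lin} on an interval $[0,S]$ satisfies, for some $c>0$,
\begin{equation}\label{eq:bad}
m_0=0,\qquad \phi_0\text{ is constant},\qquad \pair{\phi_t}{m_t}\ge ct^2,\qquad \pair{w_S-G'[m_S]}{m_S}>0 .
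\end{equation}
Suppose that one does. Adding a multiple of $t$ to $w$, we may assume $\phi_0=0$. For small $\theta$ let
\[
u^\theta=u+\theta w+t\big[H(x,\mu_0,Du_0+\theta Dw_0)-H(x,\mu_0,Du_0)+\theta\,v_0\cdot Dw_0\big],
\]
and let $(u^\theta,\mu^\theta)$ be the path starting from $\mu_0$. Define
\[
f^\theta=-\partial_tu^\theta-\nu\Delta u^\theta+H(x,\mu^\theta_t,Du^\theta),\qquad g^\theta=u^\theta_S-G(\cdot,\mu^\theta_S).
\]
The bracket in $u^\theta$ is $O(\theta^2)$, so the derivative of $(\mu^\theta,f^\theta)$ at $\theta=0$ is $(m,\phi)$. The bracket is chosen so that $f^\theta-f^0=\theta\phi_0=0$ at $t=0$. Therefore
\[
\mu^\theta-\mu=\theta t\,M^\theta,\qquad f^\theta-f^0=\theta t\,\Phi^\theta,
\]
where $M^\theta,\Phi^\theta$ are smooth in $(\theta,t,x)$ and $\pair{\Phi^0_t}{M^0_t}\ge c$.

Fix a small $\theta>0$ and put $\psi=g^\theta-g^0$. Then $\pair{\Phi_t^\theta}{M_t^\theta}>0$ on $[0,S]$, and $\pair{\psi}{\mu_S^\theta-\mu_S}>0$ by the last condition in \eqref{eq:bad}. The costs
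\[
f(t,x,\rho)=f^0(t,x)+\Phi^\theta_t(x)\frac{\pair{\Phi^\theta_t}{\rho-\mu_t}}{\pair{\Phi^\theta_t}{M^\theta_t}},\qquad
g(x,\rho)=g^0(x)+\psi(x)\frac{\pair{\psi}{\rho-\mu_S}}{\pair{\psi}{\mu^\theta_S-\mu_S}}
\]
have the special form. With them, both $(u,\mu)$ and $(u^\theta,\mu^\theta)$ solve \eqref{eq:MFG} on $[0,S]$. This contradiction proves the claim.

\emph{Step 2: reduction to an ODE.}
Take $m=a(t)n$. The first equation in \eqref{eq:lin} is solved by $w=\calR_t(\dot an+a(E-J))$. With $y=\pair wn$ we have $\pair\phi n=-\dot y+\pair wE+ah$. Thus, for $\gamma\ge0$, the relation $\pair\phi n=\gamma a$ amounts to the linear system
\begin{equation}\label{eq:ODE}
\norm n^2\dot a=-y-a(E-J,n),\qquad \dot y=-\dot a\,(n,E)-a(E-J,E)+a(h-\gamma).
\end{equation}
We solve it with $a(0)=0$ and $y(0)=-\norm{n_0}^2$, so that $\dot a(0)=1$. We claim that, for $\gamma=0$, there is no $S\in(0,T]$ such that
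\begin{equation}\label{eq:bad2}
a>0\ \text{on }(0,S],\qquad y(S)>a(S)\pair{G'[n_S]}{n_S}.
\end{equation}

Suppose otherwise. We modify $n$ near $t=0$ in order to meet the second condition in \eqref{eq:bad}. Put $\omega=\calR_0n_0$ and $w^\circ=\omega-t(\nu\Delta\omega+v_0\cdot D\omega)$. Let $(w^\circ,m^\circ,\phi^\circ)$ solve \eqref{eq:lin} with $m^\circ_0=0$. Then $\phi^\circ_0=0$, and $n^\circ=m^\circ/t$ is smooth with $n^\circ_0=n_0$.

For small $\gamma>0$, replace $n$ by the direction $n+\chi(t/\gamma)(n^\circ-n)$, where $\chi$ is smooth, equals $1$ near $0$ and vanishes on $[1,\infty)$. Solve \eqref{eq:ODE} with this direction and this $\gamma$. As $\gamma\to0$, the coefficients stay bounded and converge in $L^1$ to the original ones. So $(a,y)$ converges uniformly, and $\dot a\ge\frac12$ on a fixed neighbourhood of $0$. Hence \eqref{eq:bad2} persists for small $\gamma$, and $\pair\phi m=\gamma a^2\ge ct^2$ for some $c>0$.

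Near $t=0$ we have $m-m^\circ=(a-t)n^\circ$. By linearity, $\phi_0=-\ddot a(0)\omega$ up to a constant. But $0=\gamma a(0)=\pair{\phi_0}{n_0}=\ddot a(0)\norm{n_0}^2$, so $\phi_0$ is constant. All of \eqref{eq:bad} now holds, which contradicts Step 1.

\emph{Step 3: the inequalities.}
Return to the original $n$ and to $\gamma=0$. At a first positive zero of $a$ we would have $\dot a\le0$ and $(a,y)\ne0$, hence $y>0$. Then \eqref{eq:bad2} would hold just before that time. So $a>0$ on $(0,T]$, and $z=y/a$ satisfies \eqref{eq:R0}. With $s=(z+(n,E))/\norm n$, system \eqref{eq:ODE} gives
\[
\dot z=h-(E-J,E)+s^2-s\frac{(n,J)}{\norm n}\ \ge\ h-\norm E^2-\norm E\norm J+s^2-|s|\norm J .
\]
Minimising over $s$ gives \eqref{eq:R2}. The bound $|s|\le|z|/\norm n+\norm E$ gives \eqref{eq:R3}. Using $z\ge-\norm n(|s|+\norm E)$ and minimising again, we get
\[
\frac d{dt}(t^2z)\ge t^2h-\big(t\norm E+\tfrac t2\norm J+\norm n\big)^2 .
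\]
Since $t^2z\to0$ as $t\to0$, this yields \eqref{eq:R1}.
\end{proof}

\subsection{Controlled Motions}\label{sec:motions}

We shall apply Lemma~\ref{lem:riccati} to populations made of groups separated by vacuum. This requires a notion of drift for densities that may vanish.

Let $\mu\ge0$ be a smooth probability density and $\xi\in L^2(\mu;\R^d)$. A field $V\in L^2(\mu;\R^d)$ is \emph{admissible} for $(\mu,\xi)$ if $\dv(\mu(V-\xi))=0$. Let $\Pi_\mu\xi$ be the unique admissible minimiser of $\int\mu L(x,\mu,V)$. For $n$ of mean zero with $|n|\le C\mu$, set
\[
Q(\mu,\xi;n)=\int n(x)\,L'\big(x,\mu,\Pi_\mu\xi(x)\big)[n]\,dx .
\]

\begin{lemma}[Stability of optimal drifts]\label{lem:proj}
\textup{(i)} For every admissible $V$ and every smooth $\psi$,
\begin{equation}\label{eq:cea}
\norm{\Pi_\mu\xi+D_pH(\cdot,\mu,D\psi)}_{L^2(\mu)}\le C_0\norm{V+D_pH(\cdot,\mu,D\psi)}_{L^2(\mu)} .
\end{equation}
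In particular $\norm{\Pi_\mu\xi}_{L^2(\mu)}\le C(1+\norm\xi_{L^2(\mu)})$, and an admissible field of the form $-D_pH(\cdot,\mu,D\psi)$ equals $\Pi_\mu\xi$.

\textup{(ii)} Suppose that $\mu_k\to\mu$ uniformly, and that $\sqrt{\mu_k}\,V_k\to\sqrt\mu\,\Pi_\mu\xi$ in $L^2$ for some fields $V_k$ admissible for $(\mu_k,\xi_k)$. Then $\sqrt{\mu_k}\,\Pi_{\mu_k}\xi_k\to\sqrt\mu\,\Pi_\mu\xi$ in $L^2$. If also $n_k\to n$ uniformly and $|n_k|\le C\mu_k$, then $Q(\mu_k,\xi_k;n_k)\to Q(\mu,\xi;n)$.
\end{lemma}

\begin{proof}
The integral $\int\mu V\cdot D\psi$ is the same for all admissible $V$. So $\Pi_\mu\xi$ minimises the $\mu$-integral of the middle term in \eqref{eq:gap} with $p=D\psi$. This proves (i).

By minimality, $D_vL(\cdot,\mu,\Pi_\mu\xi)$ is orthogonal in $L^2(\mu)$ to all $V$ with $\dv(\mu V)=0$. It is therefore a limit of smooth gradients, and for every $\delta>0$ some $\psi$ makes the left side of \eqref{eq:cea} smaller than $\delta$. Applying \eqref{eq:cea} to $\mu_k$, $V_k$ and this $\psi$ gives
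\[
\limsup_k\norm{\sqrt{\mu_k}\,\Pi_{\mu_k}\xi_k-\sqrt\mu\,\Pi_\mu\xi}_{L^2}\le(C_0+1)\delta .
\]
Finally, the integrands defining $Q(\mu_k,\xi_k;n_k)$ are dominated by $C\mu_k(1+|\Pi_{\mu_k}\xi_k|^2)$, which converges in $L^1$. They converge in measure, so the integrals converge.
\end{proof}

Fix a smooth $\varrho\ge0$ supported in the unit ball, with $\int\varrho^2=1$. The \emph{bump} of centre $c$ and radius $\eps<\frac14$ is $\rho(x)=\eps^{-d}\varrho^2((x-c)/\eps)$. It satisfies $\norm{D\log\rho}_{L^2(\rho)}=C/\eps$. A \emph{configuration} is a pair of finite sums
\[
\mu=\sum_i\pi_i\rho_i,\qquad n=\sum_i\eta_i\rho_i,\qquad\text{with }\pi_i>0,\quad\sum_i\pi_i=1,\quad\sum_i\eta_i=0,
\]
where the $\rho_i$ are bumps on disjoint closed balls. For such $\mu$, the problem defining $\Pi_\mu\xi$ splits into one problem on each ball. Hence Lemma~\ref{lem:proj}(i) holds in each $L^2(\rho_i)$, with the same constants.

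\begin{lemma}[Periodic motions]\label{lem:cycle}
Let $(\mu,n)$ be a configuration.

\textup{(i)} Let $(\Psi_t)$ be a smooth $\tau$-periodic family of diffeomorphisms of $\T^d$ with $\Psi_0=\mathrm{id}$. Let $\mu_t,n_t$ be the images of $\mu,n$ under $\Psi_t$, and put $\xi_t=\partial_t\Psi_t\circ\Psi_t^{-1}+\nu D\log\mu_t$. Then
\[
\int_0^\tau Q(\mu_t,\xi_t;n_t)\,dt\ge0 .
\]

\textup{(ii)} If $\xi^1,\xi^2,\xi^3\in L^2(\mu;\R^d)$ have average $\nu D\log\mu$, then $\sum_kQ(\mu,\xi^k;n)\ge0$.
\end{lemma}

\begin{proof}
(i) We may assume $n\ne0$. Write $n=r\mu$, with $r$ smooth and constant near each ball, and put $r_t=r\circ\Psi_t^{-1}$. The fields $V_t=\Pi_{\mu_t}\xi_t$ are bounded in $L^2(\mu_t)$. Since $r_t$ is locally constant near the support of $\mu_t$, both $\mu_t$ and $n_t$ solve
\begin{equation}\label{eq:both}
\partial_t\sigma-\nu\Delta\sigma+\dv(\sigma V_t)=0 .
\end{equation}

We now fill the vacuum. Let $\chi\colon[0,\infty)\to[0,\frac12]$ be smooth, equal to $\frac12$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $0<\delta<\frac14$ set $\vartheta=\delta+\chi^2$ and
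\[
\mu^\delta_t=(1-\vartheta)\mu_t+\vartheta,\qquad
V^\delta_t=\frac{(1-\vartheta)\mu_tV_t+\dot\vartheta\,D\Delta^{-1}(\mu_t-1)}{\mu^\delta_t}.
\]
Then $\partial_t\mu^\delta-\nu\Delta\mu^\delta+\dv(\mu^\delta V^\delta)=0$. By (F2) and Lemma~\ref{lem:proj}(i), $\mu^\delta$ belongs to a path with drift $v^\delta=\Pi_{\mu^\delta}V^\delta$. Since $\dot\vartheta^2\le C\vartheta$, we have $\int\mu^\delta|v^\delta|^2\le C$. Here and below, $C$ is independent of $t$, $\delta$ and the horizon.

Apply Lemma~\ref{lem:riccati} to this path and the direction $n_t$ on $[0,2+k\tau]$, where $k\in\mathbb N$. We have $|n_t|\le C\mu^\delta_t$, so (A3) and \eqref{eq:norm} give $|h|+\norm J\le C$. By \eqref{eq:both}, $E=\dv(n_t(v^\delta-V_t))$, and so
\[
\norm E^2\le C\int\mu_t|v^\delta-V_t|^2\le C .
\]
On $[0,1]$ we have $\mu^\delta\ge\frac14$, hence $\norm n\le C$. Thus \eqref{eq:R0}--\eqref{eq:R2} give $-Ct\le z(t)\le C$ for $t\ge1$.

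Let $t\ge2$ and $\delta\to0$. Then $\sqrt{\mu^\delta_t}\,V_t^\delta\to\sqrt{\mu_t}\,V_t$ in $L^2$. Lemma~\ref{lem:proj}(ii) gives $\norm E\to0$ and $h\to-Q(\mu_t,\xi_t;n_t)$. Moreover $\mu^\delta_t=\delta$ wherever $Dr_t\ne0$, so \eqref{eq:norm} gives
\[
0<\int r^2\mu=\pair{r_t}{n_t}\le C\sqrt\delta\,\norm{n_t} .
\]
Hence the last term in \eqref{eq:R3} tends to zero. Integrating \eqref{eq:R3} over $[2,2+k\tau]$ and letting $\delta\to0$, we obtain $-k\int_0^\tau Q\,dt\le C$. Since $k$ is arbitrary, (i) follows.

(ii) Let $\zeta(s,x)$ be a smooth vector field, $1$-periodic in $s$, with $\int_0^1\zeta\,ds=0$. For small $\tau$, apply (i) to
\[
\Psi_t(x)=x+\tau\int_0^{t/\tau}\zeta(s,x)\,ds .
\]
Fix $s$ and put $\xi=\zeta(s,\cdot)+\nu D\log\mu$. The field $\xi_{\tau s}+(\Psi_{\tau s})_*(\Pi_\mu\xi-\xi)$ is admissible for $(\mu_{\tau s},\xi_{\tau s})$, where $\Psi_*V=(D\Psi\,V)\circ\Psi^{-1}$. As $\tau\to0$ we have $\Psi_{\tau s}\to\mathrm{id}$ in $C^\infty$, so Lemma~\ref{lem:proj}(ii) applies. By bounded convergence,
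\[
\int_0^1Q\big(\mu,\zeta(s,\cdot)+\nu D\log\mu;n\big)\,ds\ge0 .
\]
Lemma~\ref{lem:proj}(ii), with $V_k=\Pi_\mu\xi+\xi_k-\xi$, also shows that $Q(\mu,\cdot\,;n)$ is continuous on $L^2(\mu)$. We may therefore assume that the fields $\xi^k-\nu D\log\mu$ are smooth with sum zero. It remains to take for $\zeta$ mollifications in $s$ of the step function that takes each of these values on a third of the period.
\end{proof}

For condition (C3) we also need to move groups of players quickly to prescribed points. Let $H_0(x,p)$ be smooth and satisfy (A2), and consider
\begin{equation}\label{eq:SDE}
dX_t=-D_pH_0\big(X_t,DU(t,X_t)\big)dt+\sqrt{2\nu}\,dB_t .
\end{equation}

\begin{lemma}[Steering]\label{lem:steer}
Let $K_1,\dots,K_N$ be disjoint closed balls of radius less than $\frac14$, and let $c_1,\dots,c_N\in\T^d$. If $d=1$, assume that $(c_i)$ is a limit of tuples of distinct points in the same cyclic order as the balls. For every $\tau>0$ and every smooth $\psi_0(x)$, there is a smooth $U$ on $[0,\tau]\times\T^d$, equal to $\psi_0$ for $t$ near $0$ and $\tau$, such that $\P(|X_\tau-c_i|>\tau)\le\tau$ for every $i$ and every starting point in $K_i$.
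\end{lemma}

\begin{proof}
Choose closed balls with smooth centres $x_i(t)$ and radii $R_i(t)\in(0,\frac14)$ that are disjoint at each time. We require that they contain the $K_i$ in their interiors at time $0$, and lie within distance $\tau$ of the $c_i$ at time $\tau$. This can be done by first shrinking the balls and then moving them.

Let $U=M\psi$, where $\psi$ is smooth and equals $\frac12|x-x_i(t)|^2$ on the $i$-th ball. The process $Y=|X-x_i|^2/R_i^2$ starts below $1-\kappa$ for some $\kappa\in(0,\frac12)$. Until it reaches $1$, its diffusion coefficient is bounded and, by (A2), its drift is at most $C-MY/C_0$. Given $\beta\ge1$, for large $M$ the drift of $e^{\beta Y}$ is negative where $Y\ge1-\kappa$. Elsewhere it is at most $C\beta^2e^{\beta(1-\kappa)}$. So $Y$ reaches $1$ with probability at most $(1+C\beta^2\tau)e^{-\beta\kappa}$, which is small for large $\beta$.

Finally, interpolate between $U$ and $\psi_0$ on very short intervals at the two endpoints. By Girsanov's theorem this changes the law of $X$ arbitrarily little, uniformly in the starting point.
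\end{proof}

\subsection{Necessity of the Conditions}\label{sec:necessity}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
\emph{Step 1: $L'$ is affine in the velocity.}
We use a perturbation of large total variation that a smooth interaction hardly detects. Fix a configuration $(\mu^*,n^*)$, a point $x_0$ outside its balls, and $v,q\in\R^d$. Let $\rho_0,\dots,\rho_3$ be the bumps of radius $\eps$ centred at $x_0+(3i\eps,0,\dots,0)$, $i=0,\dots,3$. Put
\[
\mu=(1-4\eps)\mu^*+\eps\sum_{i=0}^3\rho_i,\qquad \sigma=\rho_0-3\rho_1+3\rho_2-\rho_3 .
\]
Then $|\pair\psi\sigma|\le C\eps^3\norm\psi_{C^3}$. For small $\eps$, the pair $(\mu,n^*+M\sigma)$ is a configuration for every $M\in\R$.

On the ball of $\rho_0$ let
\[
(\xi^1,\xi^2,\xi^3)=(v+q,\ v-q,\ 3\nu D\log\rho_0-2v),
\]
and on the other balls let $\xi^k=\nu D\log\mu$. Consider the bilinear form
\[
\calB_q(n,\tilde n)=\sum_{k=1}^3\int n\,L'(x,\mu,\Pi_\mu\xi^k)[\tilde n]\,dx .
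\]
By Lemma~\ref{lem:proj}(i), $\norm{\Pi_\mu\xi^k}_{L^2(\rho)}$ is $O(1)$ for the bumps of $\mu^*$, and $O(1/\eps)$ for the four new ones. So (A3) gives
\[
\calB_q(n^*,n^*)=O(1),\qquad \calB_q(n^*,\sigma)=O(\eps^3),\qquad \calB_q(\sigma,\sigma)=O(\eps).
\]
By Lemma~\ref{lem:cycle}(ii), the polynomial $M\mapsto\calB_q(n^*+M\sigma,n^*+M\sigma)$ is nonnegative. Its discriminant is then nonpositive, so $\calB_q(\sigma,n^*)=O(\sqrt\eps)$. The same holds with $q=0$.

In the difference $\calB_q(\sigma,n^*)-\calB_0(\sigma,n^*)$, only the terms with $k=1,2$ on the ball of $\rho_0$ survive. There $\xi^k$ is a constant vector. Applying \eqref{eq:cea} with $D\psi=-D_vL(x_0,\mu,\xi^k)$ on that ball gives $\norm{\Pi_\mu\xi^k-\xi^k}_{L^2(\rho_0)}=O(\eps)$. Letting $\eps\to0$, we obtain
\[
\big\{L'(x_0,\mu^*,v+q)+L'(x_0,\mu^*,v-q)-2L'(x_0,\mu^*,v)\big\}[n^*]=0 .
\]
Every pair consisting of a probability measure and a signed measure of mass zero is a weak limit of configurations that avoid $x_0$. Hence $L'(x,\mu,\cdot)[n]$ is always affine. Integrating along the segment from Lebesgue measure to $\mu$, we find smooth $L_0$, $A$ and $F_1$ with
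\begin{equation}\label{eq:affine}
L(x,\mu,v)=L_0(x,v)+A(x,\mu)\cdot v+F_1(x,\mu),\qquad A(x,\mathrm{Leb})=0 .
\end{equation}

\emph{Step 2: condition \textup{(C1)}.}
Fix weights $\pi_i,\eta_i$ as in a configuration. For $c\in(\T^d)^N$ let $\mu_c=\sum\pi_i\delta_{c_i}$ and $n_c=\sum\eta_i\delta_{c_i}$. Consider the smooth one-form
\[
\Theta=\sum_i\eta_i\,A'(c_i,\mu_c)[n_c]\cdot dc_i .
\]
Let $c(s)$ be a smooth $1$-periodic loop in a small neighbourhood of a tuple of distinct points. Let $\chi_i$ be fixed cutoffs with disjoint supports, equal to $1$ near these points. The maps
\[
\Psi_t(x)=x+\sum_i\chi_i(x)\big(c_i(t/\eps)-c_i(0)\big)
\]
are diffeomorphisms. For small $\eps$ they translate the bumps $\rho_i$ of radius $\eps$ centred at $c_i(0)$.

On the $i$-th translated bump, the field $V=\Pi_{\mu_t}\xi_t$ satisfies $\norm V_{L^2(\rho_i)}\le C/\eps$. Testing admissibility with functions that are linear on the ball gives $\int\rho_iV=\eps^{-1}\dot c_i(t/\eps)$. By \eqref{eq:affine},
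\[
Q(\mu_t,\xi_t;n_t)=\eps^{-1}\sum_i\eta_i\,A'\big(c_i(t/\eps),\mu_t\big)[n_t]\cdot\dot c_i(t/\eps)+O(1).
\]
Lemma~\ref{lem:cycle}(i), with $\tau=\eps\to0$, gives $\oint\Theta\ge0$. Reversing the loop gives equality. So $d\Theta=0$ at tuples of distinct points. By continuity $d\Theta=0$ everywhere, also when some $\pi_i$ vanish.

Choose $\pi_1=\pi_2=\pi_3=0$ and $\eta=(\delta,1,-1-\delta,0,\dots,0)$ with $\delta\ne0$. Then $\Theta$ has no component along $dc_l$ for $l>3$. Since it is closed, $A'(c_1,\mu_c)[n_c]$ does not depend on $c_4,\dots,c_N$. Moving these points to $0$ and letting $\delta\to0$, we get
\[
A'(c_1,\mu_c)[\delta_{c_2}-\delta_{c_3}]=A'(c_1,\delta_0)[\delta_{c_2}-\delta_{c_3}].
\]
Atomic measures are dense, so $K(x,y)=\frac{\delta A}{\delta\mu}(x,\mu,y)$ does not depend on $\mu$. Thus $A(x,\mu)=\int K(x,y)\mu(dy)$, with $\int K(x,y)dy=0$.

Next choose $N=2$ and $\eta=(1,-1)$. Closedness gives
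\begin{equation}\label{eq:reciprocity}
\partial_{y_l}\big[K_k(x,y)\big]=\partial_{x_k}\big[K_l(y,x)\big],\qquad 1\le k,l\le d .
\end{equation}
It follows that $\partial_{x_j}K_k-\partial_{x_k}K_j$ is independent of $y$. It has mean zero in $y$, so it vanishes. Hence the form $K(x,y)\cdot dx+K(y,x)\cdot dy$ on $\T^{2d}$ is closed. Its coefficients have mean zero, so it equals $dW$ for a smooth $W$. The form is invariant under the exchange of $x$ and $y$. So $W(x,y)-W(y,x)$ is constant, and therefore zero.

We have shown that $A=DW\mu$ with $W$ symmetric. Taking the Legendre transform of \eqref{eq:affine} gives (C1), with $F=F_1-\nu\Delta W\mu$.

\emph{Step 3: condition \textup{(C2)}.}
Apply Lemma~\ref{lem:cycle}(i) with $\Psi_t=\mathrm{id}$. By \eqref{eq:both}, $\dv(nV)=\nu\Delta n$. Hence
\[
0\le Q(\mu,\nu D\log\mu;n)=\int nV\cdot DWn+\pair{F_1'[n]}{n}=\pair{F'(\cdot,\mu)[n]}{n}
\]
for every configuration. By density, $F$ is monotone.

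\emph{Step 4: condition \textup{(C3)}.}
The idea is to let the noise split the population where control is cheapest, and then to move the pieces quickly into place. Fix distinct points $c_1,\dots,c_N$, in increasing cyclic order if $d=1$. Fix weights $\pi_i>0$ and $\eta_i$ as above, with $\eta\ne0$, and put $\Sigma=\sum\eta_i^2/\pi_i$. Split $\R$ into consecutive intervals $I_i$ of standard Gaussian measure $\pi_i$. Fix $(x_0,p_0)$ and a unit eigenvector $\mathbf e$ of $D^2_{pp}H_0(x_0,p_0)$ with eigenvalue $\lambda$, taking $\mathbf e=1$ if $d=1$. Choose a smooth $\psi_0$ with $D\psi_0(x_0)=p_0$.

For small $\tau$ put $t_1=1+\tau$, $t_2=1+2\tau$ and $T=1+3\tau$. We define a smooth $U$ for the diffusion \eqref{eq:SDE}, with $X_0$ uniformly distributed.
\begin{itemize}
\item On $[0,1]$ and on $[t_1,t_2]$, let $U=\psi_0$.
\item By Vitali's covering theorem, finitely many small disjoint closed balls carry all but $\tau$ of the law of $X_1$. On $[1,t_1]$, steer them to $x_0$ by Lemma~\ref{lem:steer}.
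\item Let $S_i=\{x:|x-x_0|<\frac14,\ \mathbf e\cdot(x-x_0)\in\sqrt{2\nu\tau}\,I_i\}$. Choose finitely many small disjoint closed balls, each inside one $S_i$, that cover $\bigcup_iS_i$ up to probability $\tau$ for the law of $X_{t_2}$. On $[t_2,T]$, steer the balls inside $S_i$ to $c_i$.
\end{itemize}
Let $Z=\tau^{-1/2}\,\mathbf e\cdot(B_{t_2}-B_{t_1})$. All limits below are taken as $\tau\to0$. With probability tending to one, $X_{t_2}=x_0+\sqrt{2\nu}(B_{t_2}-B_{t_1})+O(\tau)$. Hence, with probability tending to one, $|X_T-c_i|\le\tau$ for the index $i$ such that $Z\in I_i$.

Let $\mu_t$ be the law of $X_t$. By (C1), $(U-W\mu,\mu)$ is a path, with $\Gamma=D^2_{pp}H_0(x,DU)$. Fix a smooth $\psi$ with $\psi(c_i)=\eta_i/\pi_i$, and solve $\calK^*r=0$ with $r_T=\psi-\pair\psi{\mu_T}$. Then $r_t(X_t)$ is a centred martingale, bounded uniformly in $\tau$. Since $\psi$ is not constant, (F3) shows that $n=r\mu$ is a direction. We have $\mu_T\to\mu_c$ and $n_T\to n_c$ weakly, and a direct computation gives
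\[
E=-2\nu\dv(\mu Dr).
\]

The variable $Y=\sum_i(\eta_i/\pi_i)\mathbf 1_{\{Z\in I_i\}}$ is centred with variance $\Sigma$, and $r_T(X_T)-Y\to0$ in $L^2$. By martingale representation, $Y=\int k_t\,\mathbf e\cdot dB_t$ for a scalar process $k$ supported in $[t_1,t_2]$. By scaling, the law of $\int k_t^2dt$ does not depend on $\tau$, and its mean is $\Sigma$. It\^o's isometry gives
\begin{equation}\label{eq:ito}
\E\big[r_1(X_1)^2\big]+\E\int_1^T\big|\sqrt{2\nu}\,Dr_t(X_t)-k_t\mathbf e\big|^2dt\to0 .
\end{equation}

On $[0,1]$ the path does not depend on $\tau$. There, both $\sup_t\int r_t^2\mu_t$ and $2\nu\int_0^1\!\int\mu|Dr|^2$ are at most $\E[r_1(X_1)^2]$. So $\pair{Wn_1}{n_1}\to0$, and \eqref{eq:R1} gives $z(1)\ge-o(1)$.

Next, $\sup_{[t_1,t_2]}|X_t-x_0|\to0$ in probability, and $\Gamma^{-1}$ is bounded. So \eqref{eq:norm}, \eqref{eq:ito} and the uniform integrability of $\int k_t^2dt$ give
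\[
\int_1^T\norm E^2dt\le4\nu^2\,\E\int_1^T(\Gamma^{-1}Dr\cdot Dr)(t,X_t)\,dt\longrightarrow\frac{2\nu}\lambda\Sigma .
\]
By (C1), $J=\dv(\mu\Gamma DWn)$, so $\norm J\le C$ uniformly in $\tau$. Also $H'[n]=-v\cdot DWn-\nu\Delta Wn-F'[n]$, and therefore
\[
h=\pair{Wn}{E-\partial_tn}-\pair{F'[n]}{n}\ge-\frac12\frac d{dt}\pair{Wn}{n}-C(1+\norm E).
\]
We integrate \eqref{eq:R2} over $[1,T]$, which has length $3\tau$, and use \eqref{eq:R0} at time $T$. In the limit,
\[
\pair{G'(\cdot,\mu_c)[n_c]}{n_c}+\frac12\pair{Wn_c}{n_c}+\frac{2\nu}\lambda\Sigma\ge0 .
\]
Since $(x_0,p_0,\mathbf e)$ is arbitrary, we may replace $\lambda$ by $\Lambda$.

Finally, let $\mu\in\calP_+$ and let $n$ be smooth with mean zero. Partition $\T^d$ into small cubes with centres $c_i$, and let $\pi_i,\eta_i$ be their masses under $\mu,n$. By Cauchy--Schwarz, $\Sigma\le\int n^2/\mu$. Refining the partition gives \eqref{eq:C3}, which is (C3).
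\end{proof}

\subsection{Distribution-Dependent Drifts}\label{sec:drift}

We now consider the diffusion counterpart of the model in \cite{CDF}. The dynamics are
\[
dX_t=[\alpha_t+b(X_t,\mu_t)]\,dt+\sqrt{2\nu}\,dB_t ,
\]
and the fixed part of the running cost is $\frac12|\alpha|^2+f_0(x,\mu)$.

\begin{corollary}\label{cor:drift}
Let $b$, $f_0$ and $G$ be smooth, and let $H=\frac12|p|^2-b(x,\mu)\cdot p-f_0(x,\mu)$. Then $(H,G)$ has the Lasry--Lions property if and only if $b(x,\mu)=b_0(x)-DW\mu(x)$ for a smooth $b_0$ and a smooth symmetric $W$, and the two functions
\[
f_0+\tfrac12|b|^2+\nu\dv b,\qquad G+\tfrac12W\mu+2\nu\log\mu
\]
are monotone on $\calP_+$.
\end{corollary}

\begin{proof}
Here $\Lambda=1$ and $L=\frac12|v-b|^2+f_0$. Condition (C1) implies that $D_vL-DW\mu$ is independent of $\mu$, so $b$ has the stated form. For such $b$, (C1) holds with $H_0=\frac12|p-b_0|^2$ and $F=f_0+\frac12|b|^2+\nu\dv(b-b_0)$. Given $W$, the function $F$ is determined up to a function of $x$ alone, which does not affect monotonicity. The claim follows from Theorem~\ref{thm:main}.
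\end{proof}

The correction $\frac12|b|^2+\nu\dv b$ is the potential term of the Onsager--Machlup action. It is the exact reinforcement of monotonicity that the interaction requires, and no gradient of the value function appears in it. If $b$ is not of the stated form, then no smooth $f_0$ and $G$ restore the property.

\begin{example}
Some interactions need no reinforcement. Let $f_0=G=0$ and $b=-DW\mu$, where
\[
W(x,y)=\kappa\sum_{k\in\mathbb Z^d}e^{-|k|}e^{2\pi ik\cdot(x-y)},\qquad 0<\kappa\le\frac\nu S,\qquad S=\sum_{k\in\mathbb Z^d}|k|e^{-|k|/2}.
\]
For $n$ of mean zero put $a_k=|k|e^{-|k|/2}|\hat n_k|$. Then $|\hat n_k|\le a_ke^{(|l|+|k-l|)/2}$ for every $l$. Since $|\hat\mu_k|\le1$,
\[
\Big|\int n\,DW\mu\cdot DWn\Big|\le4\pi^2\kappa^2\sum_{k,l}a_ka_l|k-l|e^{-|k-l|/2}\le4\pi^2\nu\kappa\sum_ka_k^2=-\nu\pair{\Delta Wn}{n}.
\]
So $\frac12|b|^2+\nu\dv b$ is monotone. As $\pair{Wn}{n}\ge0$, this non-separable model has the Lasry--Lions property.
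\end{example}

\begin{example}
On the circle, rescaled to have length $2\pi$, take $G=0$ and the Kuramoto drift $b(x,\mu)=-\kappa\int\sin(x-y)\mu(dy)$ with $\kappa\ne0$. Let
\[
f_0(x,\mu)=\int\big[\lambda_1\cos(x-y)+\lambda_2\cos2(x-y)\big]\mu(dy).
\]
Here $W=-\kappa\cos(x-y)$. Put $Z=\int e^{iy}\mu(dy)$ and $z_k=\int e^{iky}n(dy)$. Then $\pair{Wn}{n}=-\kappa|z_1|^2$ and
\[
\pair{F'[n]}{n}=(\lambda_1-\nu\kappa)|z_1|^2+\lambda_2|z_2|^2-\tfrac12\kappa^2\operatorname{Re}\big(z_2\bar z_1\bar Z\big).
\]
The numbers $z_1,z_2$ are arbitrary, $Z$ ranges over the closed unit disc, and $\sup_n|z_1|/\norm n_{L^1}=1$. By Corollary~\ref{cor:drift} and \eqref{eq:threshold}, the Lasry--Lions property holds exactly when
\[
\kappa\le4\nu,\qquad \lambda_2>0,\qquad \lambda_1\ge\nu\kappa+\frac{\kappa^4}{16\lambda_2}.
\]
If $\sin(x-y)$ is replaced by $\sin(x-y+\theta)$ with $\sin\theta\ne0$, then \eqref{eq:reciprocity} is violated. The property then fails for all smooth $f_0$ and $G$.
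\end{example}

\begin{remark}
The sufficiency argument has a finite-state version. Let $W$ be a symmetric matrix and let the uncontrolled rates be $b_y(x,\mu)=q(x,y)e^{W\mu(x)-W\mu(y)}$, with $q>0$. Suppose that choosing rates $a_y$ costs $\sum_{y\ne x}[a_y\log(a_y/b_y)-a_y+b_y]$. Then $U=u+W\mu$ solves
\[
-\partial_tU(x)+\sum_{y\ne x}q(x,y)e^{U(x)-U(y)}=f+\sum_{y\ne x}b_y-W\dot\mu .
\]
If $f+\sum_{y\ne x}b_y$ and $g+\frac12W\mu$ are monotone, the computation of Section~\ref{sec:uniqueness}, without the term in $\ell$, shows that two solutions use the same rates at every occupied state. Their distributions then solve the same linear equation, so the solutions coincide.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For smooth nonlocal Hamiltonians on the torus, uniformly convex and of quadratic growth, we have found the exact range of validity of the Lasry--Lions uniqueness theorem with positive viscosity. The only admissible departure from separability is the force of a symmetric pair potential. The running and terminal couplings must then satisfy (C2) and (C3), and neither condition can be weakened.

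The proof of necessity uses time-dependent running costs. Conditions (C1)--(C3) remain sufficient if only time-independent costs are allowed, but we do not know whether they remain necessary. We have also not proved a converse on finite state spaces. Finally, \eqref{eq:dissipation} holds for solutions with different initial densities, which makes it a natural starting point for the master equation in this class.

\end{document}
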